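# Score Variation: Tight Bounds on How Fast Sample Selection Criteria Go Stale

Claude

*Autonomous unpublished manuscript*

## Abstract

Sample selection methods score each training sample, by its loss or by its local Lipschitz constant, and reuse the scores for several epochs. We ask how far these scores can move in total during $T$ steps of full-data training on nonnegative smooth convex losses. For gradient descent, and for any fixed Nesterov momentum below one, the worst-case total variation is $\Theta(\sqrt{\log T})$ for Lipschitz scores and $\Theta(T^{1/3})$ for loss scores. The latter is attained by Huber regression in the plane. When the momentum may approach one, the two rates become $\Theta(T^{1/2})$ and $\Theta(T^{3/4})$. The upper bounds hold for every dimension and sample size. Consequently, along gradient descent, a subset selected by Lipschitz constants needs a number of reselections that is independent of $T$, while a subset selected by losses can need $\Theta(T^{1/3})$.

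## 1. Introduction

Consider training a model on $n$ samples by solving
$$\min_{w\in\mathbb R^d} F(w):=\frac1n\sum_{i=1}^n f_i(w).$$
To save work, one can score the samples and train on those with high scores. Zhao, Gao and Li (2019) compare two scores, the loss and the local Lipschitz constant. Their method, ADASS, estimates the second from changes in the first. Every $p$ epochs it selects a set $S$ with
$$\sum_{i\in S}|f_i(w_t)-f_i(w_{t-p})|\ \ge\ \alpha\sum_{i=1}^n|f_i(w_t)-f_i(w_{t-p})|. \tag{1}$$

The sum on the right of (1) counts rises as well as falls. It can therefore be large while $F$ barely moves. How large can it become over a whole run? More generally, how much can the individual scores move while the average loss is being minimized? We study this question for the full-data run in Algorithm 1, which is gradient descent (GD) when $\beta=0$.

> **Algorithm 1: Gradient descent with Nesterov momentum**
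>
> Input: $w_{-1}=w_0$, momentum $\beta\in[0,1]$, smoothness bound $L$.
>
> For $t=0,1,2,\dots$, set $u_t=w_t+\beta(w_t-w_{t-1})$ and $w_{t+1}=u_t-\frac1L\nabla F(u_t)$.

Three lines of work are related. The first measures per-sample dynamics empirically. Toneva et al. (2019) record how often examples are forgotten. Mircea et al. (2025) compare the absolute loss changes with the net change, and call their cancellation *zero-sum learning*. These studies do not bound the cancellation over a run.

The second uses scores for sampling or selection (Zhao and Zhang, 2015; Katharopoulos and Fleuret, 2018). Su et al. (2026) give a sufficient refresh budget in terms of the error of stale scores. Our question is how quickly training can produce such errors.

The third studies the geometry of optimization paths. Gupta et al. (2021) bound the length of GD paths, with the tight order $\sqrt{\log\kappa}$ for quadratics of condition number $\kappa$. Ryu (2026) shows that the Nesterov flow can have infinite length. Savaré (1996) proves Besov regularity in time for convex gradient flows.

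The best bounds on loss variation that we can extract from earlier work multiply the path length by a Lipschitz constant. This gives $O(\sqrt T)$ for GD and $O(T)$ uniformly in $\beta$. Neither is tight. Our contributions are as follows.

- We determine the worst-case variation of both scores up to constants, as shown in Table 1.
- We show that least squares hides the difference between the two criteria, while Huber regression with two parameters already exhibits it.
- We derive the worst-case size of the sums in (1), and the number of reselections that each criterion requires.

| Momentum | Lipschitz scores | Loss scores, least squares | Loss scores, convex losses |
|---|---|---|---|
| fixed $\beta<1$, including GD | $\Theta(\sqrt{\log T})$ | $\Theta(\sqrt{\log T})$ | $\Theta(T^{1/3})$ |
| worst $\beta\in[0,1]$ | $\Theta(T^{1/2})$ | $\Theta(T^{1/2})$ | $\Theta(T^{3/4})$ |

*Table 1: Worst-case score variation in $T$ steps. Constants in the first row depend on $\beta$.*

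All proofs are in the appendix.

## 2. Preliminary

We use the following notation:

- $\|\cdot\|$ is the Euclidean norm, and $[x]_+=\max\{x,0\}$;
- $D_\phi(u,w)=\phi(u)-\phi(w)-\langle\nabla\phi(w),u-w\rangle$;
- $F_0=F(w_0)$, which we assume is positive, and $\theta=1-\beta$;
- $v_t=w_{t+1}-w_t$ is the $t$th step, and $v_{-1}=0$;
- $H$ is the Huber loss: $H(x)=x^2/2$ for $|x|\le1$, and $H(x)=|x|-1/2$ otherwise.

Throughout, each $f_i$ is nonnegative and convex, and has an $L$-Lipschitz gradient. Since $L$ can be any upper bound on the smoothness, smaller constant step sizes are covered.

**Definition 1.** The *loss score* of sample $i$ is $s_i(w)=f_i(w)/F_0$. Its *Lipschitz score* is $s_i(w)=\|\nabla f_i(w)\|/\sqrt{LF_0}$. The *variation* of a score is
$$V_T=\frac1n\sum_{t=0}^{T-1}\sum_{i=1}^n|s_i(w_{t+1})-s_i(w_t)|.$$
We write $V_T^{\rm loss}$ and $V_T^{\rm lip}$ for the two cases.

The gradient norm is the limit of the local Lipschitz constant as the neighborhood shrinks. With this normalization, both scores have mean at most $\sqrt2$ throughout the run. Dividing every $f_i$ by $L$ changes neither the iterates nor the scores, so from now on $L=1$.

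The only outside result we need is the following.

**Lemma 2** (Nesterov, 2004, Theorem 2.1.5). *If $\phi$ is convex with a $1$-Lipschitz gradient, then*
$$\tfrac12\|\nabla\phi(u)-\nabla\phi(w)\|^2\le D_\phi(u,w)\le\tfrac12\|u-w\|^2 .$$

In particular, $\phi(w-\nabla\phi(w))\le\phi(w)-\frac12\|\nabla\phi(w)\|^2$. Nonnegativity then gives $\|\nabla f_i\|^2\le2f_i$.

## 3. A Simple Case: Least Squares

Let $f_i(w)=\frac12(x_i^\top w-y_i)^2$ with $\|x_i\|\le1$. Both scores are functions of the residual, and they behave alike.

**Theorem 3.** *Over all such problems and starting points, the suprema of $V_T^{\rm loss}$ and of $V_T^{\rm lip}$ are both*

1. *$\Theta_\beta(\sqrt{\log T})$ for each fixed $\beta<1$;*
2. *$O(\sqrt T)$ uniformly in $\beta\in[0,1]$, and $\Omega(\sqrt T)$ for $\beta\in[1-1/T,1]$.*

The lower bound in part 1 uses geometrically spaced eigenvalues, as does the path length lower bound of Gupta et al. (2021). The theorem suggests that the two criteria are equally stable. For general convex losses they are not.

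## 4. General Analysis of the Two Criteria

### 4.1 Loss Scores

A nonnegative convex function cannot oscillate along a straight line. Losses can therefore oscillate only to the extent that the path bends. The next lemma limits the bending. It is a discrete version, with momentum, of the kind of regularity studied by Savaré (1996).

**Lemma 4.** *Let $\beta<1$. For every integer $h\ge8/\theta$,*
$$\sum_{t\ge0}(t+1)\,\frac1h\sum_{j=1}^h\|v_{t+j}-v_t\|^2\le\frac{20\,hF_0}{\theta^2}.$$

We compare each step with the chord formed by the next $h$ steps. Over $T$ steps, motion along the chords contributes about $T/h$ to the variation, and deviation from them contributes about $\sqrt h$. The two balance at $h=T^{2/3}$.

**Theorem 5.** *For every $\beta\in[0,1]$ and $T\ge1$, we have $V_T^{\rm loss}\le12\,T^{3/4}$. If $\beta<1$, then also*
$$V_T^{\rm loss}\le200\,(1-\beta)^{-3/2}\,T^{1/3}.$$

Both exponents are optimal. The exponent $1/3$ is attained by a standard model.

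**Theorem 6.** *Fix $\beta<1$, let $T$ be large enough, and put $N=\lfloor(T/800)^{1/3}\rfloor$. There is a Huber regression problem $f_i(w)=H(x_i^\top w-y_i)$ in $\mathbb R^2$ with*
$$\|x_i\|\le1,\qquad w_0=0,\qquad n=2N^2+4N+1,\qquad F_0\le21,$$
*that has the following property. There are two groups of $N^2$ samples each, and $N$ successive time windows in $[0,T]$, each containing at least $n\theta$ consecutive iterates. In each window, all losses in one group are at least $5.5$ and all losses in the other are at most $3.5$. The groups swap roles from each window to the next. In particular, $V_T^{\rm loss}=\Omega(T^{1/3})$.*

In this example a few samples form a long zigzag valley, which the iterates follow. The two large groups have a constant total loss, so they exert no force, but each zigzag transfers loss from one group to the other. Their gradient norms equal $1$ throughout these swaps. The path has length of order $\sqrt T$, so a bound on path length alone cannot give Theorem 5.

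With momentum near one, the iterates can orbit for a long time. The orbit supplies energy to a much faster oscillation in another coordinate.

**Theorem 7.** *For all large $T$ and every $\beta\in[1-1/T,1]$, there is a problem with $n=2$ and $d=4$ for which $V_T^{\rm loss}=\Omega(T^{3/4})$.*

### 4.2 Lipschitz Scores

Lipschitz scores are never less stable, up to constants, than in the worst least squares problem.

**Theorem 8.** *The supremum of $V_T^{\rm lip}$ over all problems has the orders stated in Theorem 3. Moreover, for GD and all $t<t'$,*
$$\frac1n\sum_{i=1}^n\|\nabla f_i(w_t)-\nabla f_i(w_{t'})\|^2\le6\,\big(F(w_t)-F(w_{t'})\big). \tag{2}$$

Inequality (2) explains the difference between the criteria. Gradients can change only when the average loss falls. Individual losses can be traded among samples at almost no cost in the average.

## 5. Consequences for ADASS

We first answer the question about (1). Along Algorithm 1, define the normalized total of its right-hand sums by
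$$\mathcal M_{T,p}=\frac1{nF_0}\sum_{1\le k\le T/p}\ \sum_{i=1}^n|f_i(w_{kp})-f_i(w_{(k-1)p})|.$$

**Corollary 9.** *For each fixed $\beta<1$ there is $c_\beta>0$ such that, for all large $T$ and $1\le p\le c_\beta T^{2/3}$, the supremum of $\mathcal M_{T,p}$ is $\Theta_\beta(T^{1/3})$.*

The net decrease of $F$ is at most $1$ in the same units. Rule (1) may ignore a fraction $1-\alpha$ of $\mathcal M_{T,p}$. To keep this allowance below the initial loss on every convex problem, it is necessary and sufficient that $1-\alpha=O(T^{-1/3})$.

Next we count reselections. Fix a subset size $m$. Call a set of $m$ samples *$\epsilon$-current* at time $t$ if its total score is within $\epsilon n$ of the largest total score of any $m$ samples.

**Corollary 10.** *Along GD, an $\epsilon$-current set can be maintained at all times $t\le T$ with*

- *at most $6/\epsilon^2$ reselections for Lipschitz scores, whatever the value of $T$;*
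- *at most $200\,T^{1/3}/\epsilon$ reselections for loss scores.*

*For loss scores and $\epsilon=1/50$, some problems and subset sizes require $\Omega(T^{1/3})$ reselections.*

These results concern the full-data run, which corresponds to keeping every sample. The restriction is needed: once rule (1) controls the updates, no sublinear bound holds. In the next statement, the first period uses all samples. Each later period uses the smallest set satisfying (1), filled in order of decreasing loss change. A period consists of $p$ gradient steps of size $\eta$ on the mean loss of the current set.

**Proposition 11.** *For all $\alpha\in[3/4,1)$, $p\ge1$ and $\eta\in(0,1)$, there is a one-dimensional least squares problem with four samples on which this procedure does not converge, and its loss variation grows linearly in $T/p$.*

This is consistent with the convergence theorems of Zhao, Gao and Li (2019), which assume that the discarded samples are insignificant.

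## 6. Conclusion

We have determined how much the loss and Lipschitz criteria can move during smooth convex training. They have the same worst-case order for least squares, and differ by a power of $T$, up to a logarithm, for general convex losses. This gives a quantitative reason to prefer Lipschitz scores when a selection is to be reused. We have not determined the sharp joint dependence on $T$ and $\beta$ between the two rows of Table 1. Stochastic updates are also outside our analysis.

## Appendix A. Basic Estimates and Proof of Lemma 4

Write
$$g_t=\nabla F(u_t)=\beta v_{t-1}-v_t,\qquad e_t=\|v_t\|^2,\qquad c_t=v_t-v_{t-1},\qquad m_t=e_t-\beta e_{t-1}.$$

**Lemma 12.** *For every $\beta\in[0,1]$, we have $F(w_t)\le F_0$, $e_t\le2F_0$, and*
$$\sum_{t\ge0}\|g_t\|^2\le4F_0,\qquad(1-\beta^2)\sum_{t\ge0}e_t\le2F_0,\qquad\sum_{t\ge0}\|c_t\|^2\le6F_0.$$
*Moreover, for $t\ge0$ and $h\ge1$,*
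$$\sum_{j=1}^h\langle g_t,v_{t+j}\rangle\le\sum_{j=1}^h\langle g_{t+j},v_{t+j}\rangle. \tag{3}$$

*Proof.* Put $\phi_t=F(u_t)-\frac12\|g_t\|^2$, a quantity familiar from performance estimation (see Kim and Fessler, 2016). Lemma 2 gives $\phi_t\ge F(w_{t+1})\ge0$. Substituting $u_t=w_{t+1}+g_t$ into the lower bound of Lemma 2 gives
$$\phi_k\ge\phi_t+\langle g_t,w_{k+1}-w_{t+1}\rangle\qquad(k,t\ge0).$$
Hence $\phi_{t+h}-\phi_t$ is at least the left side of (3). Also $\phi_t-\phi_{t-1}\le\langle g_t,v_t\rangle$ for $t\ge1$, so $\phi_{t+h}-\phi_t$ is at most the right side. This proves (3).

Since $v_t+g_t=\beta v_{t-1}$, we have $-2\langle g_t,v_t\rangle=e_t+\|g_t\|^2-\beta^2e_{t-1}$. Thus $\Phi_t=\phi_t+e_t/2$ satisfies $\Phi_0=F_0$ and
$$\Phi_{t-1}-\Phi_t\ge\tfrac12\|g_t\|^2+\tfrac12(1-\beta^2)e_{t-1}\qquad(t\ge1).$$
The remaining claims follow by summing. We use $\|g_0\|^2=\|c_0\|^2=e_0\le2F_0$ and $\|c_t\|^2=\|g_t+\theta v_{t-1}\|^2\le2\|g_t\|^2+2(1-\beta^2)e_{t-1}$. ∎

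**Proof of Lemma 4.** Polarization gives
$$2\langle g_t,v_k\rangle=\|v_k-v_t\|^2-\beta\|v_k-v_{t-1}\|^2-m_t-\theta e_k.$$
In particular, $2\langle g_k,v_k\rangle\le-m_k-\theta e_k$. So (3) implies
$$\sum_{j=1}^h\Big(\|v_{t+j}-v_t\|^2-\beta\|v_{t+j}-v_{t-1}\|^2\Big)\le\sum_{j=1}^h(m_t-m_{t+j}). \tag{4}$$

Fix an integer $M\ge1$. Let $\omega_t=\min\{t+1,M\}$ for $t\ge0$, and $\omega_t=0$ for $t<0$. Put
$$\Sigma=\sum_{t\ge0}e_t\le2F_0/\theta,\qquad E_j=\sum_{t\ge0}\omega_t\|v_{t+j}-v_t\|^2.$$
All series below converge absolutely. Since $0\le\omega_t-\omega_{t-j}\le j$ and $m_t\le e_t$,
$$\sum_{t\ge0}\omega_t(m_t-m_{t+j})=\sum_{t\ge0}(\omega_t-\omega_{t-j})m_t\le j\Sigma. \tag{5}$$
Since $\omega_t\le\omega_{t-1}+1$, we also have $\sum_{t\ge0}\omega_t\|v_{t+j}-v_{t-1}\|^2\le E_{j+1}+4\Sigma$. Multiplying (4) by $\omega_t$ and summing over $t$ therefore gives
$$\theta\sum_{j=1}^hE_j-E_{h+1}\le\sum_{j=1}^h(E_j-\beta E_{j+1})\le5h^2\Sigma.$$

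The weights are nondecreasing, so the triangle inequality gives $E_{h+1}\le2E_j+2E_{h+1-j}$. Averaging over $1\le j\le h$,
$$E_{h+1}\le\frac4h\sum_{j=1}^hE_j\le\frac\theta2\sum_{j=1}^hE_j.$$
Hence $\sum_{j=1}^hE_j\le10h^2\Sigma/\theta\le20h^2F_0/\theta^2$. Now let $M\to\infty$. ∎

## Appendix B. Proofs of Theorems 3 and 8

**Lemma 13.** *Let $\rho$ be a pseudometric with $\rho(u,w)^2\le2D_F(u,w)$ for all $u,w$. Then $\sum_{t<T}\rho(w_t,w_{t+1})$ is $O(\sqrt{F_0T})$ uniformly in $\beta$. For $\beta<1$ and $T\ge2$, it is $O_\beta(\sqrt{F_0\log T})$.*

*Proof.* Lemma 2 gives $\rho(u,w)\le\|u-w\|$. Let
$$B_t=\langle g_{t+1}-g_t,u_{t+1}-u_t\rangle\ge D_F(u_{t+1},u_t)\ge0.$$
The point $u_t'=u_t+\theta(u_{t+1}-u_t)$ lies on the segment from $u_t$ to $u_{t+1}$, so $D_F(u_t',u_t)\le B_t$ by convexity. Direct substitution gives $w_{t+1}=u_t'+\beta^2c_t$. Hence $\rho(w_{t+1},u_t)\le\sqrt{2B_t}+\|c_t\|$.

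Put $R_t=\rho(w_t,w_{t+1})$. Then $R_0\le\|c_0\|$. For $t\ge1$, passing through $u_{t-1}$ and $u_t$ gives
$$R_t\le2\sqrt{2B_{t-1}}+\sqrt{2B_t}+\|c_{t-1}\|+\|c_t\|.$$
Polarization also gives
$$B_t=\langle\beta c_t-c_{t+1},v_t+\beta c_t\rangle\le\tfrac12(m_t-m_{t+1})+2\|c_t\|^2+\|c_{t+1}\|^2.$$

By Lemma 12 and $|m_t|\le2F_0$, we obtain $\sum_tR_t^2=O(F_0)$. If $\beta<1$, Lemma 4 with $h=\lceil8/\theta\rceil$ gives $\sum_t(t+1)\|c_{t+1}\|^2=O_\beta(F_0)$. Together with (5) for $j=1$, this yields $\sum_t(t+1)R_t^2=O_\beta(F_0)$. Both claims follow from Cauchy–Schwarz. ∎

**Upper bounds.** For Theorem 8, take $\rho(u,w)^2=\frac1n\sum_i\|\nabla f_i(u)-\nabla f_i(w)\|^2$. This is admissible by Lemma 2, and the mean change of the Lipschitz scores is at most $\rho/\sqrt{F_0}$.

For the loss scores in Theorem 3, take $\rho(u,w)^2=\frac1n\sum_i(x_i^\top(u-w))^2=2D_F(u,w)$. By Cauchy–Schwarz, the mean absolute change of the losses between two iterates is at most $\sqrt{2F_0}\,\rho$.

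**Proof of (2).** For GD we have $g_t=-v_t$. Inequality (3) with $h=1$ shows that $\|v_t\|$ is nonincreasing. Also $e_k\le2(F(w_k)-F(w_{k+1}))$. Therefore
$$D_F(w_t,w_{t'})\le F(w_t)-F(w_{t'})+\sum_{k=t}^{t'-1}e_k\le3\big(F(w_t)-F(w_{t'})\big).$$
Lemma 2, averaged over the samples, gives (2).

**Lower bounds.** Choose $\lambda_1,\dots,\lambda_k>0$ with sum at most $1$. For each $\xi\in\{\pm1\}^{k+1}$, create a sample with features $(\xi_j\sqrt{\lambda_j})_{j=1}^k$ and label $-\xi_0\sqrt k$. Start from $w_{0,j}=\lambda_j^{-1/2}$. Then $F(w)=\frac k2+\frac12\sum_j\lambda_jw_j^2$ and $F_0=k$.

Put $q_j(t)=\sqrt{\lambda_j}\,w_{t,j}$. The coordinates evolve separately, and Lemma 12 applied to one coordinate gives $|q_j(t)|\le1$. The residual of sample $\xi$ is $r(t)=\xi_0\sqrt k+\sum_j\xi_jq_j(t)$.

Fix $t,t',j$, and let $\Delta=|q_j(t)-q_j(t')|\le2$. By choosing first $\xi_j$ and then $\xi_0$, we see that at least a quarter of the samples satisfy
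$$|r(t)-r(t')|\ge\Delta,\qquad|r(t)+r(t')|\ge2\sqrt k.$$
For these samples the loss changes by at least $\sqrt k\,\Delta$, and $|r|$ changes by at least $\Delta$. Hence both scores have mean absolute change at least
$$\sqrt{\lambda_1}\,\Delta/(4\sqrt k). \tag{6}$$

*Fixed $\beta<1$.* Let $K=\lceil96/\theta\rceil$ and $\lambda_j=K^{-j}$, and take the largest $k$ with $8K^k\le T$. Since $|\sqrt{\lambda_j}u_{t,j}|\le3$, each step changes $q_j$ by at most $3\lambda_j/\theta$. So $q_j(t)\ge3/4$ for $t\le8K^{j-1}$.

On the other hand, $q_j(t+1)=(1-\lambda_j)\sqrt{\lambda_j}u_{t,j}$. The gradient bound in Lemma 12 thus gives $\lambda_j\sum_{t\ge1}q_j(t)^2\le2$. So $|q_j(t)|\le1/2$ for some $t\le8K^j$. Each interval $[8K^{j-1},8K^j]$ therefore contributes (6) with $\Delta\ge1/4$. The total is $\Omega_\beta(\sqrt k)=\Omega_\beta(\sqrt{\log T})$.

*The case $\beta\in[1-1/T,1]$.* Put $\tau=T^{-1/2}$ and
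$$z=\frac{2\beta}{1+\beta}\,e^{\mathrm i\tau}\cos\tau,\qquad\lambda=1-\frac{4\beta}{(1+\beta)^2}\cos^2\tau. \tag{7}$$
Then $z^2=(1-\lambda)((1+\beta)z-\beta)$ and $\lambda=(1+o(1))/T$. Also $\beta\cos\tau\le|z|\le\cos\tau$, so $|z|^{T+1}\ge1/5$ for large $T$.

Take $k=2$, $\lambda_1=1/2$ and $\lambda_2=\lambda$. Then $q_2(t)=\operatorname{Re}(Cz^t)$ for some $C$ with $\operatorname{Re}C=1$. Thus $q_2$ alternates between values above $1/10$ and below $-1/10$ at least $\Omega(\tau T)$ times. By (6), both variations are $\Omega(\sqrt T)$. ∎

## Appendix C. Proof of Theorem 5

For $h\ge1$, let $\bar v_t=\frac1h\sum_{j=1}^hv_{t+j}=(w_{t+1+h}-w_{t+1})/h$. Using convexity twice, and then $f_i(w_{t+1})\ge0$,
$$f_i(w_{t+1})-f_i(w_t)\le\langle\nabla f_i(w_{t+1}),v_t\rangle\le\frac{f_i(w_{t+1+h})}h+\|\nabla f_i(w_{t+1})\|\,\|v_t-\bar v_t\|.$$
The right side is nonnegative. By $\|\nabla f_i\|^2\le2f_i$ and Lemma 12,
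$$I_t:=\frac1n\sum_i[f_i(w_{t+1})-f_i(w_t)]_+\le\frac{F_0}h+\sqrt{2F_0}\,\|v_t-\bar v_t\|. \tag{8}$$
The identity $|x|=2[x]_+-x$ gives $F_0V_T^{\rm loss}\le F_0+2\sum_{t<T}I_t$.

*Any $\beta$.* We have $\|v_t-\bar v_t\|\le\sum_{j=1}^h\|c_{t+j}\|$. By Lemma 12 and Cauchy–Schwarz, the sum of these terms over $t<T$ is at most $h\sqrt{6TF_0}$. With $h=\lfloor T^{1/4}\rfloor$, inequality (8) gives $\sum_{t<T}I_t\le(2+\sqrt{12})T^{3/4}F_0$. The first bound follows.

*The case $\beta<1$.* Let $a\le T$ be a power of two. On the block $a\le t+1<2a$, use $h=\lceil8a^{2/3}/\theta\rceil\le9a^{2/3}/\theta$. By Jensen's inequality, Lemma 4 and Cauchy–Schwarz, the sum of $\|v_t-\bar v_t\|$ over the block is at most $\sqrt{20hF_0}/\theta$. So the sum of $I_t$ over the block is at most
$$F_0\big(a/h+\sqrt{40h}/\theta\big)\le20\,\theta^{-3/2}a^{1/3}F_0.$$
The values $a^{1/3}$ sum to at most $4.9\,T^{1/3}$, which gives the second bound. ∎

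## Appendix D. Proof of Theorem 6

**The data.** Let $\sigma^2=1/(32N)$. For $j=0,\dots,4N$, include a *steering* sample with features $(\sigma,(-1)^j/2)$ and label $4j$. The two groups have features $(0,1)$ and labels $5$ and $-5$, respectively. Then $nF_0\le41N^2+8N$, so $F_0\le21$.

For a point $(x,y)$, use the coordinates $a=\sigma x+y/2$ and $b=\sigma x-y/2$. For $|y|\le4$, the group losses are $4.5\mp y$, and their gradients cancel. We first run Algorithm 1 on the steering part of $F$ alone, and then check that $|y|<4$ along this run.

The steering part has the form $A(a)+B(b)$, where $A'$ and $B'$ are nondecreasing and $1/n$-Lipschitz. Define the staircase $\psi$ by $\psi=H'$ on $[-4,4]$ and $\psi(a+8)=\psi(a)+2$. For $a,b\in[0,16N]$,
$$-nA'(a)=2N-\psi(a),\qquad-nB'(b)=2N-1-\psi(b-4). \tag{9}$$

**Both coordinates increase.** Let $(a_t,b_t)$ be the coordinates of $u_t$, and let $\delta_t\in\mathbb R^2$ be those of $v_t$. Put $P_t=-A'(a_t)$ and $Q_t=-B'(b_t)$. Then
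$$\delta_t=\beta\delta_{t-1}+\Gamma\binom{P_t}{Q_t},\qquad\Gamma=\begin{pmatrix}\sigma^2+\frac14&\sigma^2-\frac14\\ \sigma^2-\frac14&\sigma^2+\frac14\end{pmatrix}.$$
The coordinates of $u_{t+1}-u_t$ are $\nu_t=(1+\beta)\delta_t-\beta\delta_{t-1}$. Subtracting consecutive recursions gives $\delta_{t+1}=(I-\Gamma\Lambda_t)\nu_t$, where $\Lambda_t$ is diagonal with entries in $[0,1/n]$. The matrix $I-\Gamma\Lambda_t$ is entrywise nonnegative, and its diagonal entries are at least $1-1/n$.

Let $\kappa=(1+\beta)/2$, so that $\kappa^2>\beta$. We claim that $\delta_t\ge\kappa\delta_{t-1}\ge0$ entrywise. This holds at $t=0$, because $P_0=Q_0=2N/n$. If it holds at $t$, then $\nu_t\ge(2\kappa-\beta/\kappa)\delta_t$. Since $2\kappa-\beta/\kappa>\kappa$, we get $\delta_{t+1}\ge\kappa\delta_t$ when $n$ is large. This proves the claim.

It follows that $a_t$ and $b_t$ are nondecreasing, and hence $P_t+Q_t\le4N/n$. Also $\Gamma(P_t,Q_t)^\top=\delta_t-\beta\delta_{t-1}\ge0$, which gives
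$$|P_t-Q_t|\le4\sigma^2(P_t+Q_t)\le1/(2n).$$

**The iterates zigzag.** Put $\bar a_t=(a_t+b_t)/2$, and consider the times with $\bar a_t\le4N$. At these times (9) applies, so
$$0<\psi(a_t)-\psi(b_t-4)<2. \tag{10}$$
Monotonicity of $\psi$ gives $|a_t-b_t|<4$. Since $y=a-b$, the groups contribute no gradient at $u_t$. The run therefore agrees with the run on $F$. Each $w_t$ is a convex combination of $u_0,\dots,u_t$, so it also has $|y|<4$.

Condition (10) is unchanged when $8$ is added to both coordinates. Up to such shifts, we have two cases.

- If $|\bar a_t-2|\le1/4$, then (10) excludes $a_t\ge1,\ b_t\le3$. Hence $a_t-b_t<-3/2$.
- If $|\bar a_t-6|\le1/4$, then (10) excludes $a_t\le7,\ b_t\ge5$. Hence $a_t-b_t>3/2$.

**The speed.** From $|\psi(a)-a/4|\le3/4$ and (9), we obtain $N\le n(P_t+Q_t)\le4N$. The mean $\bar\delta_t$ of the entries of $\delta_t$ satisfies $\bar\delta_t=\beta\bar\delta_{t-1}+\sigma^2(P_t+Q_t)$. So $1/(32n)\le\bar\delta_t\le1/(8n\theta)$. Since $\delta_t/2\le\nu_t\le2\delta_t$,
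$$\frac1{64n}\le\bar a_{t+1}-\bar a_t\le\frac1{4n\theta}.$$
Thus $\bar a_t$ passes $4N$ within $256Nn+1\le800N^3\le T$ steps. It spends at least $n\theta$ consecutive steps within $1/4$ of each of $2,6,\dots,4N-2$. These are the $N$ windows.

The $y$-coordinates of $w_t$ and $u_t$ differ by at most $2\bar\delta_{t-1}\le1/2$. So $w_t$ has $y\le-1$ and $y\ge1$ in alternate windows, which gives the stated losses. Finally,
$$V_T^{\rm loss}\ge\frac{2N^2}{n}\cdot\frac{2(N-1)}{21}=\Omega(T^{1/3}).\qquad∎$$

## Appendix E. Proof of Theorem 7

We prescribe a trajectory and then construct convex losses that produce it. All asymptotics are uniform in $\beta\in[1-1/T,1]$.

**The trajectory.** Identify $\mathbb R^4$ with $\mathbb C\times\mathbb R\times\mathbb R$. Take $\tau,z,\lambda$ from (7). Let $\nu=cT^{-1/4}$ for a small absolute constant $c>0$, and let $\mu=2-2\cos\nu$. Set
$$w_t=(x_t,y_t,\xi_t)=\Big(\sqrt T\,z^t,\ \sin\nu t,\ 2\sum_{k<t}\beta^k\Big).$$
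For $t\ge1$, write $u_t=w_t+\beta v_{t-1}=(\tilde x_t,\tilde y_t,\tilde\xi_t)$. The gradient needed at $u_t$ is
$$u_t-w_{t+1}=(\lambda\tilde x_t,\ \mu\tilde y_t+\varepsilon_t,\ 0),\qquad\varepsilon_t=-(\mu\beta+\theta)(y_t-y_{t-1}). \tag{11}$$
For large $T$, we have $|\varepsilon_t|\le2\nu^3$.

**The query points are separated.** We claim that $|1-z^k|\ge\sin\tau$ for all $k\ge1$. If $k\tau\le\pi$, this follows from the argument of $z^k$. Otherwise, $|z|^k\le e^{-k\tau^2/2}\le e^{-\pi\tau/2}\le1-\tau$ for large $T$. Since $\tilde x_t=x_{t+1}/(1-\lambda)$,
$$|\tilde x_t-\tilde x_{t'}|\ge\tfrac15\sqrt T\sin\tau\ge\tfrac16\qquad(1\le t<t'\le T).$$

**A convex function with the gradients (11).** Use the variable $\zeta=(\sqrt\lambda\,x,\sqrt\mu\,y)\in\mathbb R^3$, and let $\zeta_t$ be its value at $u_t$. Put $\ell=\sqrt\lambda/12$. The open balls of radius $\ell$ around $\zeta_1,\dots,\zeta_T$ are disjoint.

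Fix a smooth function $\chi$, compactly supported in the open unit ball, with $\nabla\chi(0)=(0,0,1)$. Define
$$G(w)=\frac12\|\zeta\|^2+\sum_{t=1}^T\frac{\varepsilon_t\ell}{\sqrt\mu}\,\chi\Big(\frac{\zeta-\zeta_t}\ell\Big).$$
Then $\nabla G(u_t)$ equals (11) for $1\le t\le T$. With respect to $\zeta$, the Hessian of the sum has norm
$$O\big(\nu^3/(\sqrt\mu\,\ell)\big)=O(\nu^2\sqrt T)=O(c^2).$$
Choose $c$ so that this is at most $1$. Then $G$ is convex, and its smoothness constant in $w$ is at most $2\max\{\lambda,\mu\}=o(1)$. Also $G\ge-o(1)$, $G(w_0)=O(1)$ and $\nabla G(w_0)=o(1)$.

**The first step.** Algorithm 1 starts at rest, so we add a term that acts only at $w_0$. Let $b=v_0+\nabla G(w_0)$. Since $\sqrt T|z-1|=1+o(1)$, we have $\|b\|^2=5+o(1)$. Define
$$J(w)=\frac1{3\|b\|^2}\Big[\tfrac32\|b\|^2-\langle b,w-w_0\rangle\Big]_+^2.$$
This function is convex and $2/3$-smooth, and $\nabla(G+J)(w_0)=-v_0$.

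For $k\le T$, we have $\beta^k\ge1/3$, so $\langle b,v_k\rangle\ge4\beta^k-1-o(1)\ge0$. Both $v_0$ and $v_1$ equal $b+o(1)$. Since $u_t-w_0=v_0+\dots+v_{t-1}+\beta v_{t-1}$, it follows that
$$\langle b,u_t-w_0\rangle\ge2\|b\|^2-o(1)\qquad(1\le t\le T).$$
Hence $\nabla J(u_t)=0$ at these times.

**The samples.** Let
$$f_\pm(w)=1+G(w)+J(w)+\tfrac14H(y\pm5).$$
For large $T$, both are nonnegative, convex and $1$-smooth, and $F_0=O(1)$. Every query point has $|y|\le3$, where the two Huber terms have a constant sum. So Algorithm 1 follows the prescribed trajectory for $T$ steps. Along it, $f_+-f_-=y/2$. Therefore
$$V_T^{\rm loss}\ge\frac1{4F_0}\sum_{t<T}|y_{t+1}-y_t|=\Omega(\nu T)=\Omega(T^{3/4}).\qquad∎$$

## Appendix F. Proofs for Section 5

**Corollary 9.** The triangle inequality gives $\mathcal M_{T,p}\le V_T^{\rm loss}$, so Theorem 5 gives the upper bound. In Theorem 6, every window contains a multiple of $p$ when $p\le n\theta$. Since $n=\Theta(T^{2/3})$, this gives the lower bound. ∎

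**Corollary 10.** Keep the $m$ samples with the highest scores. Reselect as soon as the mean absolute change of the scores since the last selection exceeds $\epsilon$. The set is then always $\epsilon$-current. Each reselection uses up more than $\epsilon$ of the variation, so Theorem 5 gives the bound for losses. For Lipschitz scores, (2) shows that each reselection requires $F$ to fall by more than $\epsilon^2F_0/6$.

For the lower bound, use Theorem 6 with $m=N^2$. Any set of this size contains at most $N^2/2$ samples from one of the groups. It then contains at least $N^2/2-4N-1$ from the other. In a window where the first group has the higher losses, exchanging these samples raises the total score by at least $(N^2-8N-2)/21$. This exceeds $n/50$ for large $N$. So no set is $1/50$-current in two consecutive windows, and $N-1$ reselections are needed. ∎

**Proposition 11.** Let $f_i(w)=\frac12(w-y_i)^2$ with labels $-Y,-1,1,Y$, where $(1-\alpha)(2Y+2)=3/2$. Then $Y\ge2$. Start at $w_0=1/4$, and write $x_k=w_{kp}$ and $\varrho=(1-\eta)^p$. The first period gives $x_1=\varrho x_0$.

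Suppose that $x_{k-1}\ne x_k$ and that both lie in $(-1/3,1/3)$. Let $u$ be their midpoint. The four loss changes are $|x_k-x_{k-1}|$ times
$$Y+u,\qquad1+u,\qquad1-u,\qquad Y-u.$$
These numbers sum to $2Y+2$, so rule (1) may discard a total of $3/2$. The smallest is at most $1$, and the two smallest sum to $2$. Thus exactly one sample is discarded. Its label is a sign $\varsigma\in\{\pm1\}$ with $\varsigma u\ge0$, and
$$x_{k+1}=\varrho x_k-(1-\varrho)\varsigma/3.$$
This point again lies in $(-1/3,1/3)$ and differs from $x_k$, so the description holds for all $k\ge1$.

If $|x_k-x_{k-1}|\le1/3$, then $\varsigma x_k\ge-1/6$, and so $|x_{k+1}-x_k|\ge(1-\varrho)/6\ge\eta/6$. Hence the iterate moves by at least $\eta/6$ in one of every two consecutive periods. The total absolute loss change in a period is $2Y+2$ times the movement, which proves both claims. ∎
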